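# Parity in Randomized Strategyproof Facility Location with Multiple Locations per Agent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study randomized facility location on the line with $n\ge2$ agents, where agent $i$ controls a known number $m_i$ of locations and minimizes their total distance to the facility. The planner minimizes the largest distance from the facility to an agent's set of most preferred locations. We determine the optimal approximation ratio of mechanisms that are strategyproof in expectation, for every vector of sizes. If all sizes are odd, it is $2-2/(m_1+m_2+2)$, where $m_1,m_2$ are the two largest. If any size is even, it is $2$, and randomization does not help. We also give exact ratios for least squares (equal sizes, even $n$), for hiding alone (two agents, efficient mechanisms), and for group strategyproofness.

## 1 Introduction

Suppose a facility must serve agents on a line, each with one private location. A deterministic strategyproof mechanism cannot simply build halfway between the extreme agents, since they would exaggerate. A randomized mechanism can do so part of the time. The left-right-middle (LRM) mechanism of Procaccia and Tennenholtz (2013) chooses the midpoint with probability $1/2$ and each extreme with probability $1/4$. This improves the optimal approximation ratio for the maximum distance from $2$ to $3/2$.

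An agent may also speak for a community with several locations. Yan and Chen (2020) study deterministic mechanisms for such agents, who may manipulate, replicate or hide locations. In their characterization of anonymous, efficient and strategyproof mechanisms, each agent is replaced by a median of her locations, and a single-location mechanism is then applied. Their proof for a fixed number of locations treats odd and even numbers separately, but reaches the same answer in both cases.

We ask whether this reduction survives randomization. It does not, and the parity of the number of locations becomes decisive. Consider an agent with locations $\{1,2\}$ who faces an agent at $0$. She is content anywhere in $[1,2]$. If LRM treats her as located at $1$, her expected distance to this interval is $1/2$. Reporting $\{2,2\}$ lowers it to $1/4$. LRM deters exaggeration by sometimes building at the exaggerated point, and she does not mind that point.

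Our main result, Theorem 4.1, says exactly how much can be saved. For the maximum distance to the agents' most preferred locations, with $n\ge2$ agents of known sizes $m_1\ge\dots\ge m_n$, the optimal ratio is
$$
2-\frac{2}{m_1+m_2+2}\quad\text{if all sizes are odd},\qquad 2\quad\text{otherwise}.
$$
For equal sizes $1,2,3,4,5,\dots$, the ratios are $\frac32,2,\frac74,2,\frac{11}6,\dots$. The lower bound covers every mechanism that is strategyproof in expectation. It assumes no anonymity, efficiency or invariance, and the mechanism may use all reported locations.

The effect is not specific to this objective. Section 3 considers lotteries over monotone, shift- and scale-equivariant rules. If all sizes are even, such a lottery extends to an efficient strategyproof mechanism only when its rules are built from minima and maxima. If all sizes are odd, every such rule can be used with positive probability. We also solve the least-squares problem for an even number of agents of equal size, study hiding and replication without manipulation, and find the optimal group strategyproof ratio.

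### 1.1 Related Work

Moulin (1980) characterized deterministic strategyproof rules that use the agents' peaks. Ehlers et al. (2002) treated lotteries under the stronger, ordinal notion of strategyproofness. Agents with several locations were studied by Dekel et al. (2010), Procaccia and Tennenholtz (2013) and Lu et al. (2009), and Hossain et al. (2020) introduced hiding in this setting. The main objective in that work is total distance. Procaccia and Tennenholtz also consider a maximum-cost variant, but there an agent's loss is her largest distance. That loss is symmetric about one point, so the difficulty above does not arise.

The closest results are the tight $3/2$ bounds for single-location agents, due to Procaccia and Tennenholtz for maximum distance and to Feldman and Wilf (2013) for least squares. These are the size-one cases of Theorems 4.1 and 4.2, and our mechanisms extend theirs. Our main lower bound iterates the doubling deviation that Procaccia and Tennenholtz use once. Our least-squares bound, like that of Feldman and Wilf, compares translated profiles.

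Feigenbaum et al. (2017) analyze shift- and scale-invariant mechanisms for two single-location agents. Recent work on maximum distance adds predictions (Balkanski et al., 2024) or moves to higher dimensions (Barak and Talgam-Cohen, 2026; Hastings and Ivkov, 2026), again with one location per agent. We know of no earlier bound for this objective that depends on the agents' sizes.

## 2 Our Model

We use the model of Yan and Chen, with lotteries as outputs.

**Notations.** Let $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. The indicator vector of $S\subseteq[n]$ is $\mathbf 1_S$. For a finite multiset $D\subset\mathbb R$, $\mathrm{med}(D)$ is its interval of medians, which is a single point when $|D|$ is odd.

**Facility Location Problems.** There are $n\ge2$ agents. Agent $i$ controls a nonempty multiset $D_i$ of locations, and her loss from a facility at $y$ is
$$l(y,D_i)=\sum_{d\in D_i}|y-d|.$$
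This function is convex and $|D_i|$-Lipschitz. It is minimized exactly on $\mathrm{med}(D_i)=[y_i^0,y_i^1]$, and its slope has absolute value at least $1$ elsewhere. We write $y_i$ for the median when it is unique.

A mechanism maps each profile of reports to a random location $Y$ with finite mean. Except in Section 4.2, the sizes $m_i=|D_i|$ are fixed and known.

**Strategic considerations.** *Manipulation* replaces $D_i$ by any multiset of the same size. *Replication* adds copies of locations in $D_i$. *Hiding* replaces $D_i$ by a nonempty sub-multiset. Unless another behavior is named, we mean manipulation.

**Desirable properties of mechanisms.**

**Definition 2.1.** A mechanism is *strategyproof* if, whatever the others report, no misreport lowers an agent's expected loss. It is *group strategyproof* if no joint misreport strictly lowers the expected loss of every member of a coalition.

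**Definition 2.2.** A mechanism is *efficient* if, at every profile, its output is almost surely a Pareto optimal location.

**Definition 2.3.** The *maximum distance* and the *sum of squared distances* are
$$\mathrm{MD}(y)=\max_i\mathrm{dist}(y,\mathrm{med}(D_i)),\qquad \mathrm{SS}(y)=\sum_i\mathrm{dist}(y,\mathrm{med}(D_i))^2 .$$
A mechanism has *ratio* $\rho$ for an objective if, at every profile, the expected objective value is at most $\rho$ times the minimum.

Throughout, let
$$L=\min_i y_i^1,\qquad R=\max_i y_i^0 .$$
If $L>R$, every point of $[R,L]$ is optimal for all agents. If $L\le R$, the Pareto optimal locations form $[L,R]$, and
$$\mathrm{MD}(y)=\frac{R-L}2+\Big|y-\frac{L+R}2\Big|. \tag{1}$$

A *min-max rule* is a fixed expression built from the numbers $y_i^0,y_i^1$ using only $\min$ and $\max$. We need two standard facts. The second is the partial group strategyproofness argument of Lu et al. (2010).

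**Proposition 2.1.**

1. *Every min-max rule is strategyproof w.r.t. all three behaviors.*
2. *Suppose the members of a coalition have the same loss up to positive affine transformations. Under a strategyproof mechanism, no joint manipulation lowers their expected loss.*

*Proof.* For (1), suppose the truthful output is $x<y_i^0$. Whether the output exceeds $x$ is a monotone function of which inputs exceed $x$. Both inputs of agent $i$ already do, so no report of hers moves the output above $x$. The case $x>y_i^1$ is symmetric, and otherwise she is at an optimum.

For (2), change the reports one at a time. No step lowers the common expected loss. ∎

In particular, the deterministic rule $Y=L$ is efficient and strategyproof, and it has ratio $2$ for $\mathrm{MD}$.

## 3 Strategyproof Lotteries over Estimators

We first show the role of parity without fixing an objective. Call $f:\mathbb R^n\to\mathbb R$ an *estimator* if it is nondecreasing in every coordinate and
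$$f(a\mathbf 1_{[n]}+\lambda y)=a+\lambda f(y)\qquad\text{for all }a\in\mathbb R,\ \lambda\ge0.$$
Examples are the mean, the midrange, trimmed means and order statistics. An estimator lies between $\min_i y_i$ and $\max_i y_i$, and it is $1$-Lipschitz in each coordinate.

A mechanism *extends* a random estimator $F$ if its output has the law of $F(y)$ whenever each agent $i$ reports $m_i$ copies of $y_i$.

**Theorem 3.1.**

1. *If all sizes are even, a random estimator $F$ has an efficient strategyproof extension if and only if $F$ is almost surely built from $y_1,\dots,y_n$ by $\min$ and $\max$.*
2. *Suppose all sizes are odd. Let $N=\sum_i m_i$, and let $f$ be any estimator. Choosing $f(y)$ with probability $1/(N+1)$ and each $y_i$ with probability $m_i/(N+1)$ is efficient and strategyproof.*

*Proof.* (1) Suppose an extension exists. Fix a nonempty $S\ne[n]$ and put $T=F(\mathbf 1_S)\in[0,1]$. Place all locations of the agents outside $S$ at $0$, and consider three reports for the members of $S$.

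- All their locations are at $1/2$. The output has the law of $T/2$.
- Each has half her locations at $1/2$ and half at $1$. By efficiency, the output $W$ lies in $[0,1/2]$.
- All their locations are at $1$. The output has the law of $T$.

Apply Proposition 2.1(2) to the deviation from the first report to the second, and from the second to the third. This gives
$$\tfrac12\mathbb E(1-T)\le \mathbb E(\tfrac12-W)\le\mathbb E(\tfrac12-T)_+ .$$
But $(\frac12-t)_+\le\frac12(1-t)$ on $[0,1]$, strictly for $0<t<1$. So, almost surely, $F(\mathbf 1_S)\in\{0,1\}$ for every $S$.

For such a realization and any $y$, let
$$t=\max_{S:\,F(\mathbf 1_S)=1}\ \min_{i\in S}y_i .$$
Take a maximizing $S$. The vector $y$ dominates the vector equal to $t$ on $S$ and to $\min_i y_i$ elsewhere, so $F(y)\ge t$. The set $S'=\{i:y_i>t\}$ has $F(\mathbf 1_{S'})=0$. The vector equal to $\max_i y_i$ on $S'$ and to $t$ elsewhere dominates $y$, so $F(y)\le t$. Hence $F(y)=t$.

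Conversely, if $F$ has this form, then $\min(R,\max(L,F(y_1^0,\dots,y_n^0)))$ is an efficient lottery over min-max rules that extends $F$.

(2) The output lies in $[L,R]$. Suppose agent $i$ shifts her median by $\delta$. With probability $m_i/(N+1)$ she loses at least $|\delta|$. With probability $1/(N+1)$ she gains at most $m_i|\delta|$. Otherwise the output is unchanged. ∎

## 4 Strategyproof Facility Location Mechanisms for the Maximum Distance

We now allow arbitrary mechanisms. Order the agents so that $m_1\ge m_2\ge\dots\ge m_n$.

Theorem 3.1(2) reserves probability to deter each agent separately. This is wasteful for the midpoint, which only the two extreme agents can move. The following mechanism lets the agents share the deterrent.

**Layered mechanism.** Suppose all sizes are odd, and let $A_k=\{i:m_i\ge k\}$. Output a uniformly random entry of the following list of $m_1+m_2+2$ entries:

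- the midpoint $(L+R)/2$, twice;
- $\min_{i\in A_k}y_i$ and $\max_{i\in A_k}y_i$, for each $k=1,\dots,m_2$;
- $y_1$, repeated $m_1-m_2$ times.

**Lemma 4.1.** *The layered mechanism is efficient and strategyproof, and it has ratio $2-2/(m_1+m_2+2)$ for $\mathrm{MD}$.*

*Proof.* Every entry lies in $[L,R]$. By (1), the two midpoints are optimal, and every other entry costs at most twice the optimum. This gives efficiency and the ratio.

Fix the other reports, and let agent $i$'s reported median $t$ increase from its true value $y_i$. Every entry is continuous and piecewise linear in $t$. It suffices to show that her total loss over the list has nonnegative derivative for almost every $t>y_i$. Take $t$ different from the other agents' medians.

Each entry other than the midpoints is either locally constant or locally equal to $t$. In the latter case, her loss from it grows at rate at least $1$.

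The midpoint moves only when $t$ is the smallest or the largest of all the medians, and then it moves at rate $1/2$. Its two copies therefore lower her loss at total rate at most $m_i$. In that case $t$ is also extreme in every $A_k$ containing $i$. So at least $m_i$ other entries move with $t$: one for each $k\le m_i$ if $i\ne1$, and $m_2+(m_1-m_2)$ if $i=1$. The derivative is thus nonnegative.

The argument for $t<y_i$ is symmetric. ∎

**Example 4.1.** For sizes $(5,3,1)$, the list contains the midpoint twice, $L$ and $R$ once each, $y_1$ four times and $y_2$ twice. The ratio is $9/5$.

For the lower bound we use agents who care little about overshooting. Put
$$\theta(m)=\begin{cases}1/m&m\text{ odd},\\0&m\text{ even}.\end{cases}$$
Suppose an agent of size $m$ has $\lceil m/2\rceil$ locations at $b$ and the others at $K\ge b$. Her median interval starts at $b$. After subtracting its minimum and dividing by $m$, her loss is
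$$r_b(y)=(b-y)_++\theta\,(y-b)_++(1-\theta)(y-K)_+, \tag{2}$$
with $\theta=\theta(m)$.

The last term cannot be dropped by taking $K$ large. A mechanism could punish agents by building very far away with a small probability. Inequality (5) below accounts for this exactly.

**Lemma 4.2.** *Let $\theta,q\in[0,1]$, let $\eta\ge0$, let $k\ge0$ be an integer, and let $K\ge2^k$. Define $r_b$ by (2). Suppose the random variables $Y_0,\dots,Y_k$ satisfy*
$$\mathbb E|Y_s-2^{s-1}|\le(1-q)2^{s-1}\qquad(0\le s\le k), \tag{3}$$
$$\mathbb E\,r_{2^s}(Y_s)\le\mathbb E\,r_{2^s}(Y_{s+1})+\eta\qquad(0\le s<k). \tag{4}$$
*Then, with $G_k(\theta)=\sum_{j=0}^{k-1}(1-\theta)^j$ and $0^0=1$,*
$$\mathbb E\,r_1(Y_0)\le1-\frac q2\big(1+G_k(\theta)\big)+2\eta .$$

*Proof.* For $0<2b\le K$ and every $y\in\mathbb R$,
$$r_b(y)=\frac{1+\theta}2|y-b|+\frac{1-\theta}2\big(b-y+2(y-K)_+\big),$$
and
$$r_{2b}(y)=2b-y+(1+\theta)(y-2b)_++(1-\theta)(y-K)_+\ \ge\ 2b-y+2(y-K)_+ .$$
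Together these give
$$r_b(y)\le\frac{1+\theta}2|y-b|+\frac{1-\theta}2\big(r_{2b}(y)-b\big). \tag{5}$$

Let $V_s=2^{-s}\,\mathbb E\,r_{2^s}(Y_s)$. Apply (4), then (5) with $b=2^s$ and $y=Y_{s+1}$, and then (3). We obtain
$$V_s\le\frac{(1+\theta)(1-q)}2+(1-\theta)\Big(V_{s+1}-\frac12\Big)+2^{-s}\eta .$$
With $w_s=1-q/2-V_s$, this reads
$$w_s\ge\frac q2+(1-\theta)w_{s+1}-2^{-s}\eta .$$
Since $r_b(y)\le|y-b|$, condition (3) gives $V_k\le\frac{1-q}2+\frac12$, that is, $w_k\ge0$. Unrolling the recursion yields $w_0\ge\frac q2G_k(\theta)-2\eta$. ∎

We apply this lemma to two opposed agents, starting from the same profile.

**Theorem 4.1.** *Let $n\ge2$ agents have known sizes $m_1\ge\dots\ge m_n$. The smallest ratio of a strategyproof mechanism for $\mathrm{MD}$ is*
$$\begin{cases}2-\dfrac{2}{m_1+m_2+2}&\text{if all sizes are odd},\\[2mm]2&\text{if some size is even}.\end{cases}$$
*In both cases it is attained by an efficient mechanism.*

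*Proof.* The upper bounds come from Lemma 4.1 and the rule $Y=L$.

Suppose a strategyproof mechanism has ratio $2-q$ with $q\in[0,1]$. Fix any two agents $i\ne j$ and an integer $k\ge1$, and let $K=2^k$. Consider the following profile.

- Agent $i$ has $\lceil m_i/2\rceil$ locations at $1$ and the rest at $K$.
- Agent $j$ has $\lceil m_j/2\rceil$ locations at $0$ and the rest at $1-K$.
- Every other agent has all her locations at $1/2$.

Let $Y_s$ be the output when agent $i$ moves her first $\lceil m_i/2\rceil$ locations from $1$ to $2^s$. In that profile $L=0$ and $R=2^s$, so (1) gives (3). Strategyproofness gives (4) with $\theta=\theta(m_i)$ and $\eta=0$. Since $(1-y)_+\le r_1(y)$, Lemma 4.2 shows that
$$\mathbb E(1-Y_0)_+\le1-\frac q2\big(1+G_k(\theta(m_i))\big).$$
The same argument for agent $j$, reflected by $y\mapsto1-y$, shows that
$$\mathbb E(Y_0)_+\le1-\frac q2\big(1+G_k(\theta(m_j))\big).$$
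The left sides sum to at least $1$. Hence
$$q\le\frac2{2+G_k(\theta(m_i))+G_k(\theta(m_j))}. \tag{6}$$
As $k\to\infty$, $G_k(\theta(m))$ tends to $m$ for odd $m$ and to infinity for even $m$. Take $\{i,j\}=\{1,2\}$ if all sizes are odd. Otherwise take $i$ to be an agent of even size. ∎

Thus, if any agent in Example 4.1 acquires one more location, the optimal ratio rises from $9/5$ to $2$. The same happens if agent 1 or agent 2 gives one up.

### 4.1 The Sum of Squared Distances

For equal sizes and even $n$, the same values govern least squares.

**Theorem 4.2.** *Let $n$ be even, and let every agent have size $m$. The smallest ratio of a strategyproof mechanism for $\mathrm{SS}$ is $2-1/(m+1)$ if $m$ is odd, and $2$ if $m$ is even.*

The proof is in Appendix A. Its upper bounds hold for odd $n$ as well.

### 4.2 Strategyproofness w.r.t. Hiding or Replication Only

Suppose now that locations can be verified, so manipulation is impossible, but sizes are private. If there is no bound on the sizes, either remaining behavior suffices to remove the benefit of randomization.

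**Theorem 4.3.** *Suppose each of $n\ge2$ agents may control any finite nonempty multiset. The smallest ratio for $\mathrm{MD}$ of a mechanism that is strategyproof w.r.t. hiding alone is $2$. The same holds for replication alone.*

*Proof.* The rule $Y=L$ gives the upper bound. For the lower bound, suppose the ratio is $2-q$ with $q\in[0,1]$. Fix $k$, let $K=2^{k+1}$, and let every agent except agent 1 report $\{0\}$.

For a positive integer $M$, let $E_s$ consist of $M+1$ copies of $2^s$ and $M$ copies of $K$. For a positive integer $\Lambda$ and $0\le s\le k$, define the multiset sums
$$D^s=\sum_{t=s}^k\Lambda^{k-t}E_t\quad\text{(hiding)},\qquad D^s=\{1,2,4,\dots,K\}+\sum_{t=0}^s\Lambda^{t+1}E_t\quad\text{(replication)}.$$
In each case, an agent with locations $D^s$ can report $D^{s+1}$.

Fix $\varepsilon>0$. Choose $M$ large, and then $\Lambda$ large. Each $D^s$ then has unique median $2^s$, and its empirical distribution is within total variation distance $\varepsilon$ of the uniform distribution on $\{2^s,K\}$. Consequently $l(y,D^s)/|D^s|$ differs from $r_{2^s}(y)+(K-2^s)/2$, with $\theta=0$, by at most $\varepsilon K$ for every $y$.

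The outputs at the reports $D^s$ therefore satisfy (3) and (4) with $\eta=2\varepsilon K$. Lemma 4.2 gives $0\le1-q(k+1)/2+4\varepsilon K$. Letting $\varepsilon\to0$ and then $k\to\infty$ shows that $q=0$. ∎

With bounded sizes, hiding can be repeated only finitely often. For two agents and efficient mechanisms, this leads to a second exact formula.

**Theorem 4.4.** *Let $n=2$, and suppose agent $i$ may control between $1$ and $m_i$ locations. Among efficient mechanisms that are strategyproof w.r.t. hiding, the smallest ratio for $\mathrm{MD}$ is*
$$2-\frac2{\lfloor m_1/2\rfloor+\lfloor m_2/2\rfloor+2}.$$

*Proof.* Write $k_i=\lfloor m_i/2\rfloor$.

**Step 1: The mechanism.** Let $x_i=\min(R,\max(L,y_i^0))$. This min-max rule always selects a point of $\mathrm{med}(D_i)$. If $L<R$, then $\{x_1,x_2\}=\{L,R\}$. Otherwise $x_1=x_2=R$.

Form a list containing $x=(x_1+x_2)/2$ twice. For each $i$, add $\lfloor|D_i|/2\rfloor$ copies of $x_i$ and $k_i-\lfloor|D_i|/2\rfloor$ copies of $x_{3-i}$. A uniformly random entry is efficient and has the stated ratio.

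**Step 2: Hiding does not help.** Consider agent 1; the argument for agent 2 is the same. Let $e$ be her true loss minus its minimum, and use primes for values after she hides some locations. Then $e(x_1')\ge0=e(x_1)$, and $e(x_2')\ge e(x_2)$ by Proposition 2.1.

If $\lfloor|D_1|/2\rfloor$ falls, at least one entry changes from $x_1$ to $x_2'$. This costs her at least $e(x_2)$. By convexity $e(x_2)\ge2e(x)$, and $2e(x)$ bounds her gain on the two midpoints.

Otherwise she has hidden one location from a multiset of odd size. Her new median interval contains her true median $y_1$, and the multiplicities in the list are unchanged. There are three cases.

- If $y_1\in\mathrm{med}(D_2)$, her truthful outcome was already optimal.
- If $y_1<y_2^0$, then $x_1'\ge x_1$ and $x_2'=x_2$, so $x'\ge x\ge y_1$.
- If $y_1>y_2^1$, then $x_1'\le x_1$ and $x_2'\le x_2$, so $x'\le x\le y_1$.

No entry improves in any case.

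**Step 3: The lower bound.** Suppose the ratio is $2-q$ with $q\in[0,1]$. Put $k=k_1$ and $D^k=\{2^k\}$. For $0\le s<k$, let $D^s$ consist of $2^s,2^{s+1},\dots,2^k$ and $k-s-1$ copies of $0$. Then $|D^s|=2(k-s)$, $D^{s+1}\subset D^s$, and $\mathrm{med}(D^s)=[2^s,2^{s+1}]$. On $[0,2^{s+1}]$, the loss of $D^s$ equals $2(2^s-y)_+$ plus a constant.

Define agent 2's reports in the same way from $k_2$, reflected by $y\mapsto1-y$. Start with both agents at their report of index $0$.

When agent 1 reports $D^s$, efficiency places the output in $[0,2^s]$. So (3) and (4) hold with $\theta=\eta=0$ and $K=2^k$. The same holds for agent 2 after reflection. Adding the two conclusions of Lemma 4.2, as in (6), gives $q\le2/(2+k_1+k_2)$. ∎

## 5 Group Strategyproof Facility Location Mechanisms for the Maximum Distance

We return to manipulation with known sizes. For single-location agents, LRM is group strategyproof and has ratio $3/2$ (Procaccia and Tennenholtz, 2013). An agent with three or more locations can be strictly risk averse between the extreme medians. She may then join the others in replacing a lottery by a sure outcome.

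**Theorem 5.1.** *For $n\ge2$ agents of known sizes, the smallest ratio of a group strategyproof mechanism for $\mathrm{MD}$ is $3/2$ if all sizes equal $1$, and $2$ otherwise.*

*Proof.* The first case follows from LRM and Theorem 4.1.

The rule $Y=L$ is group strategyproof. No agent gains when the output moves left. Moving it right requires a misreport by an agent with $y_i^1=L$, who is already at an optimum.

By Theorem 4.1, it remains to prove the lower bound when $m=m_1\ge3$. Consider a group strategyproof mechanism with finite ratio. The agents can jointly force any sure outcome by reporting all their locations there.

Place all locations of agents $2,\dots,n$ at $0$. For $t\in[0,1]$, give agent 1 one location at $t$ and $m-1$ at $1$. Write $l_t$ for her loss and $Y_t$ for the output. Her median is $1$.

**Step 1: $Y_t$ lies in $[0,t]$ almost surely, or in $[t,1]$ almost surely.** If $Y_t$ leaves $[0,1]$ with positive probability, clipping it to $[0,1]$ strictly helps everyone. Replacing the clipped lottery by its mean hurts no one, and the agents can force that mean. Hence $Y_t\in[0,1]$ almost surely.

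Suppose $Y_t$ has positive probability strictly on each side of $t$. Its mean is then positive, strictly better for agent 1, and equally good for the others. A point slightly to the left of the mean is strictly better for everyone, a contradiction.

**Step 2: Agent 1 can nearly force a sure outcome.** Let $A=\{t:Y_t\ge t\text{ a.s.}\}$ and $B=\{t:Y_t\le t\text{ a.s.}\}$. These sets cover $[0,1]$, with $0\in A$ and $1\in B$. So their closures share a point $t^*$.

The loss $l_t$ decreases on $[0,1]$ and has slope $-m$ on $[0,t]$. For $s\in A$ and $t\in B$, strategyproofness therefore gives
$$l_t(t)+m\,\mathbb E|Y_t-t|=\mathbb E\,l_t(Y_t)\le\mathbb E\,l_t(Y_s)\le l_t(s)\le l_t(t)+m|s-t| .$$
Letting $s,t\to t^*$, we obtain reports with $\mathbb E|Y_t-t^*|\to0$.

**Step 3: The ratio is at least $2$.** If $t^*=0$, then $\mathbb E\,\mathrm{MD}(Y_t)\to1$ along these reports, while the optimum is $1/2$.

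If $t^*>0$, let agent 1 have all her locations at $t^*$. By Step 2 and strategyproofness, the truthful output is $t^*$ almost surely. Its maximum distance is $t^*$, while the optimum is $t^*/2$. ∎

## 6 Future Directions

Theorem 4.1 settles the maximum distance for every vector of sizes. For least squares, our lower bound uses two equal camps. We have not determined the ratio for odd $n$ or for unequal sizes.

The picture without manipulation is also incomplete. Theorem 4.4 assumes two agents and efficiency, and we do not know the exact ratio when either assumption is removed. With more agents, one agent may hide locations while another holds her former position, which complicates the penalty for hiding. The exact ratio for replication alone with bounded sizes is open as well.

## A Proof of Theorem 4.2

**Upper bound for odd $m$.** Output the mean of the medians with probability $1/(m+1)$. Otherwise output the median of a uniformly random agent. An agent who shifts her median by $\delta$ gains at most $m|\delta|/(n(m+1))$ in expectation through the mean. She loses at least this much through her own median being chosen. The mean is optimal, and a uniformly random median has expected cost exactly twice the optimum. The ratio is therefore $2-1/(m+1)$.

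**Upper bound for even $m$.** Output the $n$-th smallest of the $2n$ numbers $y_i^0,y_i^1$, and call it $x$. This is a min-max rule.

Consider any $y\ge x$. At least $n$ endpoints are at most $x$. So the agents with $y_i^0>x$ can be matched to distinct agents with $y_j^1\le x$. Suppose the median intervals of a matched pair are at distances $\alpha,\beta$ from $x$. Their distances from $y$ sum to at least $\alpha+\beta$, so their squared distances sum to at least $(\alpha^2+\beta^2)/2$. An unmatched agent's interval is no closer to $y$ than to $x$. Hence $\mathrm{SS}(x)\le2\,\mathrm{SS}(y)$. The case $y\le x$ is symmetric, since at least $n$ endpoints are at least $x$.

**Lower bound.** Let $\theta=\theta(m)$, and let a strategyproof mechanism have finite ratio $\rho$. Fix integers $T>h\ge2$, and put $K=2T$.

For $a<b$ in $[-K,K]$, define a profile $P(a,b)$ with two camps of $n/2$ agents. Each left agent has $\lceil m/2\rceil$ locations at $a$ and the rest at $-K$. Each right agent has $\lceil m/2\rceil$ locations at $b$ and the rest at $K$. By (2), their normalized losses are $r_{-a}(-y)$ and $r_b(y)$. Let $V^-(a,b)$ and $V^+(a,b)$ be the expectations of these losses at $P(a,b)$. Both are nonnegative, and
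$$V^-(a,b)+V^+(a,b)\ge b-a. \tag{7}$$

For $c\in[T]$, let $Y_c$ be the output at $P(c-h,c+h)$, and put $X_c=|Y_c-c|$. The optimum at this profile is $nh^2$. Moreover,
$$\frac{\mathrm{SS}(Y_c)}n\ge\frac{(h+X_c)^2+(h-X_c)_+^2}2\ge h^2+2\int_0^h(X_c-u)_+\,du\ge h^2+2\sum_{u=1}^{h-1}(X_c-u)_+ . \tag{8}$$
The middle inequality is an equality when $X_c\le h$, and has slack $(X_c-h)^2/2$ otherwise. The first inequality also gives $\mathbb E X_c^2\le2\rho h^2$, so
$$\mathbb E(|Y_c|-K)_+\le\mathbb E(X_c-T)_+\le 2\rho h^2/T. \tag{9}$$

Fix $u\in[h-1]$. The right camp at $P(c-h,c+u)$ can jointly move the profile to $P(c-h,c+h)$. So can the left camp at $P(c-u,c+h)$. The sum of their normalized losses at a point $y$ is
$$2u+(1+\theta)(|y-c|-u)_++(1-\theta)(|y|-K)_+ .$$
Proposition 2.1(2) and (9) thus give
$$V^+(c-h,c+u)+V^-(c-u,c+h)\le2u+(1+\theta)\,\mathbb E(X_c-u)_++2\rho h^2/T .$$

Sum this over $c\in[T]$. The $V^+$ term with index $c+h-u$ and the $V^-$ term with index $c$ refer to the same profile, whose width is $h+u$. There are at least $T-h$ such pairs. By (7), the left side sums to at least $(T-h)(h+u)$. Therefore, for fixed $h$ and $T\to\infty$,
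$$\frac1T\sum_{c=1}^T\mathbb E(X_c-u)_+\ge\frac{h-u}{1+\theta}-o(1).$$

Take expectations in (8), average over $c$, and let $T\to\infty$. This gives
$$\rho h^2\ge h^2+\frac{h(h-1)}{1+\theta}.$$
Letting $h\to\infty$, we obtain $\rho\ge1+1/(1+\theta)$. This equals $2-1/(m+1)$ for odd $m$ and $2$ for even $m$. ∎
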